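# Low-rank projections onto the simplex with linear side constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Kyrillidis, Becker, Cevher and Koch project onto the sparse vectors of the simplex with a greedy rule, and onto low-rank density matrices by applying that rule to the eigenvalues. We determine how far these projectors extend when $m$ linear measurements of the solution must also be fitted. For vectors, one measurement makes the problem NP-hard. For complex matrices, the greedy rule survives exactly two, and for every $m$ we classify the sets of eigenvalues that an optimal solution can select. With three measurements, restricting the spectrum to a general polytope is NP-hard. The low-rank simplex escapes this hardness: a randomized algorithm takes time $N^{O(m)}$ at every rank, where $N$ counts the bits of input and accuracy. Earlier methods have an exponent that grows with the square of the rank. Under the randomized exponential time hypothesis, the exponent cannot be $o(m)$.

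## 1. Introduction

This paper concerns two projection problems with $m$ linear side measurements.

**Problem 1** (Vectors). Given $w\in\mathbb R^d$, $y\in\mathbb R^m$ and a linear map $\mathcal A$, minimize $\|\beta-w\|^2+\|y-\mathcal A\beta\|^2$ over the $k$-sparse vectors $\beta$ in the simplex $\Delta_\lambda^+=\{\beta\ge0:\sum_i\beta_i=\lambda\}$, or in the hyperplane $\Delta_\lambda=\{\beta:\sum_i\beta_i=\lambda\}$.

**Problem 2** (Matrices). Given a $d\times d$ Hermitian matrix $W$, $y\in\mathbb R^m$ and a linear map $\mathcal A$, minimize
$$f(X):=\|X-W\|^2+\|y-\mathcal AX\|^2$$
over a set $\mathcal M$ of Hermitian matrices defined by their eigenvalues. The main case is
$$\mathcal D_k=\{X\succeq0:\ \operatorname{tr}X=1,\ \operatorname{rank}X\le k\}.$$

*Problem 1 is NP-hard for $m=1$, whereas Problem 2 on $\mathcal D_k$ is solvable in randomized polynomial time for every fixed $m$, with an exponent of optimal order that does not depend on $k$.*

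Kyrillidis et al. (2013) solve the case $m=0$. Their simplex projector, GSSP, keeps the $k$ largest entries, shifts them and clips them at zero. A second greedy projector, GSHP, handles the hyperplane. For matrices, they apply GSSP to the eigenvalues. Their applications often carry further linear information, such as the expected return of a portfolio or the energy of a quantum state. Scaling up $(\mathcal A,y)$ turns the second term of $f$ into such a constraint.

The table gives our results for complex matrices. For real symmetric matrices, the last column starts at $m=2$.

| Feasible set | $m=0$ | $m=1,2$ | fixed $m\ge3$ |
|---|---|---|---|
| Sparse vectors | greedy | NP-hard (Prop. 1) | NP-hard |
| $\mathcal D_k$ | greedy | greedy, with an exact dual (Cor. 1) | greedy fails (Thm. 2), time $N^{\Theta(m)}$ (Thms. 4, 5) |
| Sorted spectrum in a polytope | convex program | exact dual (Cor. 1) | NP-hard (Thm. 3) |

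Behind the table is a sharp structural result. An optimal matrix selects eigenvectors of a tilted matrix $W+\mathcal A^*\tau$. Its selection is at most $\lfloor(m-1)/2\rfloor$ adjacent swaps from the greedy one, and every selection within this distance occurs (Theorems 1 and 2).

The closest algorithmic work is on systems of few quadratics (Barvinok, 1993; Grigoriev & Pasechnik, 2005; Bienstock, 2016). The substitution $X=VV^H$ makes $f$ a polynomial in $O(m+k^2)$ quadratic forms, so the Grigoriev–Pasechnik algorithm gives time $N^{O(m+k^2)}$. Tantipongpipat et al. (2019) obtain an exponent of this form for optimization over rank-$k$ projectors. We know of no better published bound for Problem 2, and this one is polynomial only for bounded rank.

Beck & Hallak (2016) extend sparse projections to permutation-symmetric sets, but a side measurement destroys that symmetry. Hou et al. (2026) study affinely constrained proximal maps through their multipliers, and Li & Xie (2022) characterize when convex relaxations of rank constraints are exact. Garner et al. (2024) consider polyhedral constraints on sorted eigenvalues.

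Our Corollary 1 is a relative of the convexity theorems for numerical ranges (Au-Yeung & Tsing, 1983). Theorem 1 is in the spirit of Yuan's (1990) bound on negative curvature at a global minimizer under two quadratic constraints. Proposition 1 is a routine subset-sum reduction, included for contrast; see Bienstock (1996) and Yi & Li (2026) for related hardness results.

**Notation:** The field $\mathbb F$ is $\mathbb R$ or $\mathbb C$, and $\nu=\dim_{\mathbb R}\mathbb F\in\{1,2\}$. Over $\mathbb R$, Hermitian means symmetric and unitary means orthogonal. Norms are Euclidean or Frobenius. We write $\operatorname{eig}(X)$ for the eigenvalues in nonincreasing order, and $\mathbb R^d_\downarrow$ for the nonincreasing vectors. The projection onto a closed convex set $C$ is $\mathcal P_C$, and the orthogonal projector onto a subspace $F$ is $\Pi_F$. The standard basis is $e_1,\dots,e_d$, and $[a]=\{1,\dots,a\}$. Throughout, $m\ge1$ and
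$$Z(\tau):=W+\mathcal A^*\tau,\qquad \tau\in\mathbb R^m .$$

## 2. Preliminaries

**Basic definitions:** All data are rational and written in binary. The map $\mathcal A$ is given by $m$ dense matrices, and polytopes are given by inequalities.

**Definition 2.1** (Solving to accuracy $\epsilon$). For $0<\epsilon<1/3$, an algorithm must return a rational point within distance $\epsilon$ of a feasible point whose objective is at most $\epsilon$ above the minimum. We let $N$ be the input length plus $\lceil\log_2(1/\epsilon)\rceil$.

The objective has an exponentially bounded Lipschitz constant on the relevant region. A polynomial-time solver therefore also yields the optimal value to polynomially many bits. Our lower bounds apply already to this value.

We write $\Gamma$ for a bound of the form $2^{N^c}$. The absolute constant $c$ may grow from line to line, but $\Gamma$ never depends on the parameters $\eta,\delta,h,M$ chosen later.

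**Definition 2.2** (Spectral polytopes and boxes). For a nonempty polytope $K\subset\mathbb R^d_\downarrow$, let $\mathcal M(K)=\{X:\operatorname{eig}(X)\in K\}$. We call this set a *spectral box* if $K=C\cap\mathbb R^d_\downarrow$, where
$$C=\{x:\ l\le x\le u,\ \textstyle\sum_i x_i=\lambda\},\qquad l,u\in\mathbb R^d_\downarrow .$$

Sorting a point of $C$ keeps it in $C$, because $l$ and $u$ are sorted. A spectral box thus consists of the matrices whose eigenvalues lie in $C$ in some order. For a permutation $\pi$, put
$$C_\pi=\{x:\ l_{\pi(i)}\le x_i\le u_{\pi(i)},\ \textstyle\sum_i x_i=\lambda\}.$$
The projection onto this set is
$$(\mathcal P_{C_\pi}(z))_i=\operatorname{median}\big(l_{\pi(i)},\,z_i-\theta,\,u_{\pi(i)}\big),\tag{1}$$
for any $\theta$ that makes the entries sum to $\lambda$.

The set $\mathcal D_k$ is the spectral box with $\lambda=1$, $l=0$ and $u=e_1+\dots+e_k$. The hyperplane version $\{\operatorname{rank}X\le k,\ \operatorname{tr}X=\lambda\}$ reduces to at most $k+1$ spectral boxes. Indeed, its minimizers have norm at most $\Gamma$. For each $0\le a\le k$, we allow the first $a$ eigenvalues to lie in $[0,\Gamma]$ and the last $k-a$ in $[-\Gamma,0]$, and set the rest to zero.

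**Known results:** Besides textbook eigenvalue inequalities, we use three facts.

**Fact 1** (Basu et al., 2006, Ch. 13). Take $s\ge2$ integer polynomials in $r$ variables, with degree at most $D$ and coefficients of at most $b$ bits. All the sign vectors that they attain on $\mathbb R^r$ can be listed in time $b^{O(1)}(sD)^{O(r)}$.

**Fact 2** (Ehresmann, 1934; for $\mathbb R$, see Rabelo & San Martin, 2019). Consider the manifold of flags of subspaces of $\mathbb F^d$ with fixed dimensions. The orbits of the invertible upper triangular matrices, called Schubert cells, are smooth submanifolds. They form a CW decomposition in which every cellular boundary map vanishes modulo 2.

**Fact 3** (Impagliazzo et al., 2001, combined with the textbook reduction from 3SAT). Assume the randomized exponential time hypothesis (ETH). Then for some $c>0$, no bounded-error algorithm solves Subset Sum on $r$ positive integers of $O(r)$ bits in time $O(2^{cr})$.

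## 3. The underlying selection problems

### 3.1 Problem 1

A sparse solution must select a support, and one measurement makes this choice hard.

**Proposition 1.** *Problem 1 is NP-hard for $m=1$, on both the simplex and the hyperplane.*

*Proof.* Given integers $a_1,\dots,a_d,b,k$, it is NP-hard to decide whether $k$ of the $a_i$ sum to $b$. Set $w=0$, $\lambda=1$, $\mathcal A\beta=a^T\beta$ and $y=b/k$.

Every feasible point has the form $\mathbf 1_S/k+v$, where $|S|=k$ and $v$ is supported on $S$ with sum zero. With $\rho=(b-\sum_{i\in S}a_i)/k$, Cauchy–Schwarz bounds its objective:
$$\frac1k+\|v\|^2+(\rho-a^Tv)^2\ \ge\ \frac1k+\frac{\rho^2}{1+\|a\|^2}.$$
The optimum is $1/k$ for a yes-instance. For a no-instance it is larger by at least $1/(k^2(1+\|a\|^2))$. ∎

### 3.2 Problem 2

Let $\mathcal M$ be nonempty, closed and invariant under unitary conjugation. For a minimizer $X^\star$, set $\tau^\star=y-\mathcal AX^\star$ and $Z=Z(\tau^\star)$. Expanding the squares gives
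$$f(X^\star+E)-f(X^\star)=2\langle X^\star-Z,E\rangle+\|E\|^2+\|\mathcal AE\|^2.\tag{2}$$
If $X^\star+E$ has the same spectrum as $X^\star$, then it has the same norm, and
$$f(X^\star+E)-f(X^\star)=-2\langle Z,E\rangle+\|\mathcal AE\|^2.\tag{3}$$

**Lemma 1.** *There is a unitary $U$ with $Z=U\operatorname{diag}(z)U^H$ and $X^\star=U\operatorname{diag}(x)U^H$, where $z$ is nonincreasing and $x$ is nonincreasing on each run of equal entries of $z$.*

*Moreover, $x=\mathcal P_{C'}(z)$ for every closed convex set $C'\ni x$ such that $U\operatorname{diag}(C')U^H\subseteq\mathcal M$.*

*Proof.* Differentiate (3) along $e^{tG}X^\star e^{-tG}$ for a skew-Hermitian $G$. This gives $\operatorname{tr}(G[X^\star,Z])=0$. Taking $G=[X^\star,Z]$ shows that the two matrices commute, and we order a common eigenbasis as stated. Differentiating (2) along segments of $C'$ gives $\langle x-z,x'-x\rangle\ge0$ for all $x'\in C'$, which characterizes the projection. ∎

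We use $x$ and $z$ in this sense from now on. An *inversion* is a pair $i<j$ with $x_i<x_j$. Our ordering ensures that $z_i>z_j$ for every inversion. The number of inversions, $\operatorname{inv}(x)$, is the number of adjacent swaps needed to sort $x$.

For a set $S$, let $\operatorname{inv}(S)$ count the pairs $i<j$ with $i\notin S$ and $j\in S$. The greedy selection $[k]$ is the only $k$-set without inversions.

## 4. Low-rank projections with side measurements

Theorem 1 will show that $\operatorname{inv}(x)<m$. On a spectral box, it then remains to search over at most $d^m$ permutations and over $\tau\in\mathbb R^m$.

Two obstacles stand in the way. First, $\tau$ does not determine the eigenvectors if $Z(\tau)$ has repeated eigenvalues. A small random perturbation of $W$ will remove these. Second, even the sum of $k$ eigenvalues is an algebraic function of $\tau$ whose degree can reach $\binom dk$, which is too large for Fact 1. The next lemma replaces the whole ordered eigendecomposition by rational functions of polynomial degree.

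**Lemma 2.** *For an integer $h\ge1$, one can construct in time $(Nh)^{O(m)}$ Hermitian matrices $\widetilde P_1(\tau),\dots,\widetilde P_d(\tau)$ whose entries are rational functions of degree $(dh)^{O(1)}$, with a common denominator that is positive on $\mathbb R^m$.*

*Suppose that the eigenvalues of $Z(\tau)$ satisfy $2^{-h}\le z_i-z_j\le2^h$ for all $i<j$, and let $P_i$ be the eigenprojector of $z_i$. Then $\|\widetilde P_i(\tau)-P_i\|\le2^{-h}$.*

*Proof.* We start from a rational step function in the manner of Newman (1964):
$$q(t)=\prod_{j=-h}^{h}(t+2^j)^{2r},\qquad \sigma(t)=\frac{q(t)}{q(t)+q(-t)}.$$
The denominator is positive on $\mathbb R$, and $\sigma(0)=1/2$. For $t\in[2^{-h},2^h]$, all the ratios $|2^j-t|/(2^j+t)$ are at most 1, and one is at most $1/3$. Hence $0\le1-\sigma(t)=\sigma(-t)\le9^{-r}$.

We now compare all pairs of eigenvalues at once. The matrix
$$J=I\otimes Z(\tau)-Z(\tau)\otimes I$$
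equals $\sum_{i,j}(z_j-z_i)P_i\otimes P_j$. Taking the partial trace over the second factor gives
$$B:=\tfrac12I+\operatorname{tr}_2\sigma(J)=\sum_i b_iP_i,\qquad b_i=\tfrac12+\sum_j\sigma(z_j-z_i).$$
Exactly $i-1$ eigenvalues exceed $z_i$, so $|b_i-i|\le d\,9^{-r}$.

Let $L_i$ be the Lagrange polynomial of degree $d-1$ that is 1 at $i$ and 0 at the other points of $[d]$. Its derivative is at most $d^d$ in absolute value on $[0,d+1]$. Set $\widetilde P_i=L_i(B)$. If $9^r\ge d$, its error is at most $d^{d+2}9^{-r}$, so $r=O(h+d\log d)$ suffices.

By Cramer's rule, $\det(q(J)+q(-J))^{d-1}$ is a positive common denominator. It and the numerators are polynomials in $\tau$ of degree $(dh)^{O(1)}$. Each can be evaluated at a rational point in polynomial time, so interpolation on a grid gives all coefficients in time $(Nh)^{O(m)}$. ∎

Algorithm 1, which we call rational eigenprojector search (RES), applies to any spectral box. Here $R\le\Gamma$ is an integer bound for $\|y-\mathcal AX\|$ on $\mathcal M$. The discriminant $\operatorname{disc}Z(\tau)=\prod_{i<j}(z_i-z_j)^2$ is a polynomial in $\tau$, also computable by interpolation. We fix $\eta,\delta,h$ in Section 5.3.

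> **Algorithm 1: RES**
>
> 1. *(Perturb)* Add to each real coordinate of $W$ an independent uniform element of $\{0,\delta,2\delta,\dots,\eta-\delta\}$.
> 2. *(Approximate)* Compute the $\widetilde P_i(\tau)$ of Lemma 2 and $\tilde z_i(\tau)=\langle Z(\tau),\widetilde P_i(\tau)\rangle$.
> 3. *(Project)* For each product $\pi$ of at most $m$ adjacent transpositions, define $\widetilde X_\pi(\tau)=\sum_i\big(\mathcal P_{C_\pi}(\tilde z(\tau))\big)_i\,\widetilde P_i(\tau)$.
> 4. *(Search)* Use bisection and Fact 1 to minimize $f(\widetilde X_\pi(\tau))$ over these $\pi$ and over $\Omega=\{\tau:\|\tau\|\le R,\ \operatorname{disc}Z(\tau)\ge\delta^{d^2}\}$.

## 5. Main results

### 5.1 Limits of greedy selection

**Theorem 1.** *Let $\mathcal M$ be closed and invariant under unitary conjugation. Every minimizer of Problem 2 satisfies $\nu\operatorname{inv}(x)<m$.*

*Proof.* Work in the eigenbasis of Lemma 1, and assume $\operatorname{inv}(x)\ge1$. Let $T$ be the space of Hermitian matrices supported on the inversions and their transposes. Its real dimension is $\nu\operatorname{inv}(x)$. A local argument will give $\dim T\le m$, and a global argument will exclude equality.

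*Step 1: $\mathcal A$ is injective on $T$.* Let $0\ne E\in T$. Then $E=[G,X^\star]$, where $G$ is skew-Hermitian, equals $E_{ij}/(x_j-x_i)$ on the support of $E$, and vanishes elsewhere. Expanding (3) along $X_t=e^{tG}X^\star e^{-tG}$ gives
$$f(X_t)-f(X^\star)=t^2\Big(\|\mathcal AE\|^2-2\sum_{i<j}|G_{ij}|^2(z_i-z_j)(x_j-x_i)\Big)+O(t^3).$$
The sum is positive, so optimality forces $\mathcal AE\ne0$.

*Step 2: a cycle on which $\langle Z,\cdot\rangle$ is smallest only at $X^\star$.* Let $c_1>\dots>c_g$ be the distinct entries of $x$. The matrices with this spectrum correspond to flags $F_1\subset\dots\subset F_{g-1}$ through
$$X=c_gI+\sum_{b<g}(c_b-c_{b+1})\Pi_{F_b}.$$
For $X^\star$, the space $F_b$ is spanned by the $e_i$ with $i\in S_b:=\{i:x_i\ge c_b\}$.

Let $Y$ be the Schubert cell of $X^\star$. For $i<j$ and $\alpha\in\mathbb F$, acting on flags by $I+t\alpha e_ie_j^H$ moves $X^\star$ with velocity
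$$\max(x_j-x_i,0)\,(\alpha e_ie_j^H+\bar\alpha e_je_i^H).$$
Diagonal matrices fix the flag of $X^\star$. The tangent space of $Y$ at $X^\star$ is therefore $T$. We claim that
$$\langle Z,X-X^\star\rangle>0\qquad\text{for all }X\in\overline Y\setminus\{X^\star\}.\tag{4}$$

Let $V_a=\operatorname{span}(e_1,\dots,e_a)$ and $n_{ab}=|S_b\cap[a]|$. Invertible upper triangular matrices preserve $V_a$. So $\dim(F_b\cap V_a)$ equals $n_{ab}$ on $Y$, and is at least $n_{ab}$ on $\overline Y$. Consequently $\operatorname{tr}(\Pi_{V_a}\Pi_{F_b})\ge n_{ab}$ on $\overline Y$, and equality requires
$$\dim(F_b\cap V_a)=n_{ab},\qquad F_b=(F_b\cap V_a)\oplus(F_b\cap V_a^\perp).\tag{5}$$
Summation by parts gives
$$\langle Z,X-X^\star\rangle=\sum_{a<d}\sum_{b<g}(z_a-z_{a+1})(c_b-c_{b+1})\big(\operatorname{tr}(\Pi_{V_a}\Pi_{F_b})-n_{ab}\big)\ge0.$$

Suppose that this sum vanishes, and fix $b$. Consider a maximal run of equal entries of $z$, starting at $a+1$. Then (5) holds, trivially so if $a=0$. By our ordering, $S_b$ meets the run in an initial segment $\{a+1,\dots,a'\}$. We have $\dim(F_b\cap V_{a'})\ge n_{ab}+a'-a$, which with (5) forces $e_{a+1},\dots,e_{a'}\in F_b$. Doing this for every run and every $b$ gives $X=X^\star$, and (4) follows.

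*Step 3: $\dim T=m$ is impossible.* Suppose that equality holds. By Step 1, the map $\Phi(X)=\mathcal A(X-X^\star)$ from $Y$ to $\mathbb R^m$ is a local diffeomorphism at $X^\star$. It sends a small sphere $\Sigma\subset Y$ around $X^\star$ to the nonzero class of $\widetilde H_{m-1}(\mathbb R^m\setminus\{0\};\mathbb Z_2)$.

By Fact 2, the cell $Y$ is a cycle modulo 2 in the subcomplex $\overline Y$. Its class maps to the generator of $H_m(\overline Y,\overline Y\setminus\{X^\star\};\mathbb Z_2)$, whose boundary is $[\Sigma]$. The exact sequence of the pair shows that $\Sigma$ is null-homologous in $\overline Y\setminus\{X^\star\}$.

Hence $\Phi$ cannot map $\overline Y\setminus\{X^\star\}$ into $\mathbb R^m\setminus\{0\}$. At a zero $X$ of $\Phi$ in this set, (3) and (4) give $f(X)<f(X^\star)$, a contradiction. ∎

**Corollary 1.** *Let $\mathcal M=\mathcal M(K)$ for a polytope $K$, and let $m\le\nu$. Every minimizer is a Euclidean projection of $Z(\tau^\star)$ onto $\mathcal M$. On $\mathcal D_k$, it is thus obtained by applying GSSP to the eigenvalues of $Z(\tau^\star)$. Moreover,*
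$$\min_{\mathcal M}f=\max_\tau\phi(\tau),\qquad \phi(\tau):=\min_{X\in\mathcal M}\big\{\|X-W\|^2+2\tau^T(y-\mathcal AX)-\|\tau\|^2\big\},$$
*and this value is computable to accuracy $\epsilon$ in time $N^{O(1)}$.*

*Proof.* Theorem 1 shows that $x$ is sorted. Hence $x\in K$, and $x=\mathcal P_K(z)$ by Lemma 1. For every $X\in\mathcal M$, the Hoffman–Wielandt inequality gives
$$\|X-Z\|\ge\|\operatorname{eig}(X)-z\|\ge\|x-z\|=\|X^\star-Z\|.$$

The expression in braces equals $f(X)-\|y-\mathcal AX-\tau\|^2$, so $\phi\le\min f$. It also equals $\|X-Z(\tau)\|^2$ plus a quadratic in $\tau$ alone. At $\tau^\star$ it is therefore minimized by $X^\star$, and $\phi(\tau^\star)=f(X^\star)$.

Finally, $\phi$ is concave and $\|\tau^\star\|\le\Gamma$. Evaluating $\phi$ takes one eigenvalue computation and one projection onto $K$. The ellipsoid method (Grötschel et al., 1988) then approximates its maximum in polynomial time. ∎

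The bound of Theorem 1 is the only restriction on the selected eigenvalues.

**Theorem 2.** *Let $S\subseteq[d]$ have $k$ elements. Some instance of Problem 2 on $\mathcal D_k$ with $m$ measurements has a minimizer with $\operatorname{supp}(x)=S$ if and only if $\nu\operatorname{inv}(S)<m$. In that case, the minimizer can be made unique, with $z$ strictly decreasing.*

*Proof.* Necessity follows from Theorem 1, since $\operatorname{inv}(S)\le\operatorname{inv}(x)$.

For sufficiency, choose rationals $z_1>\dots>z_d>0$ with $\sum_{j\in S}z_j=1$. Let $W=\operatorname{diag}(z)$ and $X^\star=\sum_{j\in S}z_je_je_j^H$. With weight $M$ and target zero, measure $\sum_{i\notin S}X_{ii}$ and the $\nu$ real components of $X_{ij}$ for each inversion $(i,j)$ of $S$. This uses $\nu\operatorname{inv}(S)+1$ measurements, and any remaining ones are identically zero. Since $\mathcal AX^\star=y=0$, we have $Z=W$.

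Suppose that $X\in\mathcal D_k$ has $f(X)\le f(X^\star)$, and put $t=\sum_{i\notin S}X_{ii}$. Expanding as in (2),
$$0\ge\|X-X^\star\|^2-2\sum_{i\notin S}z_iX_{ii}+M^2t^2+M^2\sum_{i\notin S,\ j\in S,\ i<j}|X_{ij}|^2.\tag{6}$$
In particular, $\|X-X^\star\|^2\le2z_1t-M^2t^2\le z_1^2/M^2$.

For large $M$, the block $X_{SS}$ is therefore invertible, and $X_{SS}^{-1}\preceq(1+\gamma)(X^\star_{SS})^{-1}$ with $\gamma\to0$ as $M\to\infty$. Since $\operatorname{rank}X\le k$, the Schur complement of this block vanishes. Thus
$$X_{ii}\le(1+\gamma)\sum_{j\in S}|X_{ij}|^2/z_j\qquad(i\notin S).$$
Substitution in (6) gives
$$0\ge\|X_{SS}-X^\star_{SS}\|^2+\sum_{i\notin S,\ j\in S}|X_{ij}|^2\Big(2-2(1+\gamma)\frac{z_i}{z_j}+M^2\mathbf 1_{i<j}\Big).$$
Every coefficient is positive for large $M$, because $z_i<z_j$ when $i>j$. So $X_{SS}=X^\star_{SS}$ and the off-diagonal block vanishes. Hence $X=X^\star$. ∎

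In particular, greedy selection can fail at $m=\nu+1$ for all $1\le k<d$. Restricting the example to diagonal matrices leaves just one nonzero measurement. For vectors, then, all $\binom dk$ selections occur already at $m=1$.

### 5.2 Hardness for general spectra

Having few inversions does not by itself make Problem 2 tractable, because the spectrum is also unknown. Corollary 1 is sharp in the computational sense as well.

**Theorem 3.** *For $m=\nu+1$, Problem 2 on $\mathcal M(K)$ is NP-hard when the polytope $K$ is part of the input, even if $K\subseteq\Delta_\lambda^+$.*

*Proof.* Take a Subset Sum instance with positive integers $a_1,\dots,a_n\le H$ and an integer target $0\le b\le\sum_ja_j$. In this proof, $\Gamma$ refers to the length of that instance.

*A polytope above a parabola.* We adapt a device of Pardalos & Vavasis (1991) and Matsui (1996). Let $Q\subseteq[0,1]^r$ consist of the vectors $\xi=((\alpha_j)_j,(\gamma_{ij})_{i<j})$ with $a^T\alpha=b$ and $\gamma_{ij}\ge\alpha_i+\alpha_j-1$. Define the linear functions
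$$s(\xi)=\sum_j3^j\alpha_j,\qquad t(\xi)=\sum_j9^j\alpha_j+2\sum_{i<j}3^{i+j}\gamma_{ij}.$$
On $Q$ we have $\gamma_{ij}\ge\alpha_j\gamma_{ij}\ge\alpha_i\alpha_j-\alpha_j(1-\alpha_j)$. Since $2\sum_{i<j}3^i=3^j-3$, it follows that
$$t-s^2\ge\sum_j3^{j+1}\alpha_j(1-\alpha_j)\ge\sum_j\min(\alpha_j,1-\alpha_j).$$
In a no-instance, rounding $\alpha$ changes $a^T\alpha$ by at least 1, so $t-s^2\ge1/H$ throughout $Q$. In a yes-instance, a Boolean solution with $\gamma_{ij}=\alpha_i\alpha_j$ has $t=s^2$.

*The matrix instance.* Let $d=3r+2$ and $K=\{v(\xi):\xi\in Q\}$, where
$$v(\xi)=v^0+\big(\tfrac t2,\,-\tfrac t2,\ \ \xi_1,-2\xi_1,\xi_1,\ \ \dots,\ \ \xi_r,-2\xi_r,\xi_r\big).$$
Choose $v^0$ with $v^0_1-v^0_2=1$, and with its other consecutive gaps and its last entry equal to $t(\mathbf 1)+4$. Then $v(\xi)$ is positive and sorted. The map $v$ is affine and injective, so $K$ has an explicit description by inequalities.

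Let $D=-\operatorname{diag}(2,2,3,4,\dots,d)$. Neither $\sum_iv_i$ nor $\sum_iD_{ii}v_i$ depends on $\xi$. In particular, $K$ lies in a simplex.

For a matrix $X$, put $\hat\xi_j=X_{3j,3j}-v^0_{3j}$. Set $W=M^2D$, and impose with weight $M$ the $\nu+1$ real measurements
$$X_{12}=s(\hat\xi),\qquad X_{11}-X_{22}=t(\hat\xi)-1.\tag{7}$$

Suppose that $\operatorname{eig}(X)=v(\xi)$. By Schur's majorization inequalities, $g_j:=\sum_{i\le j}(v_i-X_{ii})$ is nonnegative, and $g_d=0$. Let $g=\sum_{j=2}^{d-1}g_j=\sum_iD_{ii}(v_i-X_{ii})$, and let $\rho$ be the norm of the unweighted residual in (7). Then
$$f(X)=f_0+\|X\|^2+M^2(2g+\rho^2)$$
for a known constant $f_0$. Fix an integer $R_0\le\Gamma$ that bounds $\|X\|^2$ on $\mathcal M(K)$.

*Yes-instances.* Take $\xi\in Q$ with $t=s^2$. Replace the leading $2\times2$ block of $\operatorname{diag}(v(\xi))$ by the block with the same trace that satisfies (7). Its eigenvalue gap is $\sqrt{(t-1)^2+4s^2}=t+1=v_1-v_2$, so the spectrum is unchanged. Here $g=\rho=0$, and $\min f\le f_0+R_0$.

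*No-instances.* Suppose that $f(X)\le f_0+R_0+1$, so that $g,\rho\le\Gamma/M$. For $i\ge3$ we have $|X_{ii}-v_i|=|g_i-g_{i-1}|\le g$. Hence $\|\hat\xi-\xi\|_\infty\le g$.

Let $\mu_1\ge\mu_2$ be the eigenvalues of the leading block. Interlacing gives $\mu_i\le v_i$, while $\mu_1+\mu_2=v_1+v_2-g_2$. So $\mu_1-\mu_2$ is within $g$ of $t(\xi)+1$. Substituting these estimates and (7) into
$$(\mu_1-\mu_2)^2=(X_{11}-X_{22})^2+4|X_{12}|^2$$
yields $|t(\xi)-s(\xi)^2|\le\Gamma/M$. For a suitable $M$ of polynomial bit length, this is less than $1/H$, a contradiction. ∎

### 5.3 Correctness of RES

The simplex avoids Theorem 3 because its projector (1) is governed by the single threshold $\theta$.

**Theorem 4.** *On every spectral box, Algorithm 1 solves Problem 2 to accuracy $\epsilon$, with probability at least $1-\epsilon$, in time $N^{O(m)}$. The implied constant is absolute. In particular, this bound holds on $\mathcal D_k$ and on its hyperplane version, with $k$ part of the input.*

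*Proof.* Hermitian matrices have $n=d+\nu d(d-1)/2$ real coordinates. Choose a power of two $\eta=2^{-N^{O(1)}}$ so that the perturbation changes $f$ by at most $\epsilon/4$ on $\mathcal M$. It then suffices to reach objective error $\epsilon/2$ in the perturbed problem. From now on, $W$ and $f$ refer to that problem.

*Step 1: the eigenvalues are separated at every minimizer.* Let $\delta<\eta$ be a power of two. Call a value of $W$ bad if some minimizer has $z_i-z_{i+1}\le\delta$ for some $i$.

Every minimizer has $x\in C_\pi$ for some $\pi$, and Lemma 1 gives $x=\mathcal P_{C_\pi}(z)$. We can therefore recover $W$ from $(\pi,U,z)$:
$$W=\Psi_\pi(U,z):=U\operatorname{diag}(z)U^H-\mathcal A^*\Big(y-\mathcal A\big(U\operatorname{diag}(\mathcal P_{C_\pi}(z))U^H\big)\Big).$$

By Givens elimination, $U$ is a product of $d(d-1)/2$ plane rotations in a fixed order, times a diagonal unitary on the right. The diagonal factor cancels in $\Psi_\pi$, and each rotation is described by $\nu$ angles in $[0,2\pi]$. Also $\|z\|\le\Gamma$, and $\mathcal P_{C_\pi}$ is 1-Lipschitz. Thus $\Psi_\pi$ is a $\Gamma$-Lipschitz function of exactly $n$ real parameters, which range over a cube of side $\Gamma$.

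The part of this cube where some $|z_i-z_{i+1}|\le\delta$ is covered by $\Gamma\delta^{1-n}$ cubes of side $\delta$. The image of each small cube has diameter at most $\Gamma\delta$, so it contains at most $\Gamma$ points of the sampling grid. In both counts we have absorbed an $n$-th power into $\Gamma$.

Summing over the $d!$ permutations, at most $\Gamma\delta^{1-n}$ of the $(\eta/\delta)^n$ grid points are bad. The probability of a bad value is at most $\Gamma\delta\eta^{-n}$, which is below $\epsilon$ for a suitable $\delta=2^{-N^{O(1)}}$. Assume from now on that $W$ is not bad.

*Step 2: every candidate is nearly feasible.* On $\Omega$, all eigenvalue differences are at most $\Gamma$. The lower bound on the discriminant then makes each of them at least $\delta^{d^2}/\Gamma$. For $h=N^{O(1)}$ large enough, Lemma 2 applies throughout $\Omega$, and $\|\tilde z-z\|\le\Gamma2^{-h}$.

The matrix $\sum_i(\mathcal P_{C_\pi}(\tilde z))_iP_i$ has its eigenvalues in $C_\pi$, so it belongs to $\mathcal M$. It lies within $\Gamma2^{-h}$ of $\widetilde X_\pi(\tau)$.

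*Step 3: some candidate is nearly optimal.* By Step 1, $\tau^\star\in\Omega$. By Theorem 1, fewer than $m$ adjacent swaps sort $x$, so $x\in C_\pi$ for a permutation that the algorithm tries. For this permutation, $X^\star=\sum_i(\mathcal P_{C_\pi}(z))_iP_i$. Hence $\|\widetilde X_\pi(\tau^\star)-X^\star\|\le\Gamma2^{-h}$.

Fix $h=N^{O(1)}$ so that the distances in Steps 2 and 3 are at most $\epsilon/2$, and the corresponding values of $f$ differ by at most $\epsilon/8$.

*Step 4: the search takes time $N^{O(m)}$.* For each of the at most $d^m$ permutations, introduce $\theta$ from (1) as one more variable. Use Fact 1 to list the sign vectors attained on $\mathbb R^{m+1}$ by the $2d$ functions
$$\tilde z_i(\tau)-\theta-l_{\pi(i)},\qquad \tilde z_i(\tau)-\theta-u_{\pi(i)}.$$
Their denominators are positive, so there are $N^{O(m)}$ sign vectors.

Once the signs are fixed, each median in (1) is a rational function of $(\tau,\theta)$ of degree $N^{O(1)}$. We impose the equation that these medians sum to $\lambda$. Then $f(\widetilde X_\pi)$ and the coordinates of $\widetilde X_\pi$ are also given by rational functions of degree $N^{O(1)}$. Fact 1 therefore decides, in time $N^{O(m)}$, whether some candidate has objective at most a given number and coordinates in given intervals.

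By bisection, find a value $v$ at most $\epsilon/4$ above the infimum over candidates, such that some candidate has objective at most $v$. Then bisect the $n$ coordinates in turn, always retaining such a candidate. After $N^{O(1)}$ decisions, we obtain a rational matrix within $\epsilon/2$ of one of them.

By Steps 2 and 3, the output lies within $\epsilon$ of some $X\in\mathcal M$ with
$$f(X)\le v+\epsilon/8\le\min_{\mathcal M}f+\epsilon/2.\qquad∎$$

### 5.4 Optimality of the exponent

**Theorem 5.** *Under randomized ETH, no bounded-error algorithm solves Problem 2 on $\mathcal D_k$ in time $g(m)N^{o(m)}$, for any function $g$. This holds over both fields, already for $k=1$ and $W=0$.*

*Proof.* Take a Subset Sum instance from Fact 3 with target $b$, and fix an integer $q$. We use the standard passage to a sum problem on $q$ lists; compare Pătraşcu & Williams (2010). Split the $r$ numbers into $q$ groups, padding with zeros. For group $j$, list its $n=2^{\lceil r/q\rceil}$ subset sums $a_{j1},\dots,a_{jn}$. All are at most $H=2^{O(r)}$. We must choose one entry from each list, with total $b$.

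Give each list $n$ main coordinates and two auxiliary coordinates, and add one slack coordinate at the end. Put $\Lambda=q(n^2+2)$. In the matrix $\Lambda X$, let $p_{j1},\dots,p_{jn}$ be the main diagonal entries for list $j$, and let $B^j$ be its auxiliary $2\times2$ principal block. Impose the measurements
$$\sum_ip_{ji}=1,\qquad B^j_{11}=1,\qquad B^j_{12}=\sum_i i\,p_{ji},\qquad B^j_{22}=\sum_i i^2p_{ji}$$
for every $j$, together with $\sum_{j,i}a_{ji}p_{ji}=b$. This gives $m=(3+\nu)q+1$. On $\mathcal D_1$ we have $f(X)=1+\|y-\mathcal AX\|^2$.

Suppose that the choices $i_1,\dots,i_q$ reach the target. Let $\psi$ have the blocks $(e_{i_j},1,i_j)$, and choose its slack entry so that $\|\psi\|^2=\Lambda$. Then $X=\psi\psi^H/\Lambda$ fits every measurement, so $\min f=1$.

Conversely, suppose that $X\in\mathcal D_1$ has residual at most $\rho\le1/2$. Fix a list, drop the index $j$, and put $s_a=\sum_ii^ap_i$ for $a=0,1,2$. Since $X$ has rank one, $\det B=0$, and therefore $s_0s_2-s_1^2=O(n^2\rho)$. On the other hand, $p\ge0$ gives
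$$s_0s_2-s_1^2=\sum_{i<i'}p_ip_{i'}(i-i')^2\ge\tfrac12s_0\big(s_0-\max_ip_i\big).$$
As $|s_0-1|\le\rho$, the vector $p$ is within $O(n^2\rho)$ of a standard basis vector in the $\ell_1$-norm.

These basis vectors select entries whose total is within $O(qHn^2\rho)$ of $b$. For $\rho=c_0/(qHn^2)$ with a small absolute constant $c_0$, the total equals $b$ by integrality. A no-instance thus has $\min f\ge1+\rho^2$.

For fixed $q$, the size $N$ and the construction time are $2^{O(r/q)}$, with an absolute constant in the exponent for large $r$. An algorithm with time $g(m)N^{o(m)}$ would solve Subset Sum in time $O(2^{cr})$ for every $c>0$, by taking $q$ large. This contradicts Fact 3. ∎

For $k=\lambda=1$, the hyperplane version coincides with $\mathcal D_1$, so the bound applies to it too.

## 6. Application: Tomography with prior information

**Problem:** We want the density matrix of rank at most $k$ nearest to an estimate $W$, among those with known expectation values $\mathcal AX=y$. Assume that one exists, and let $v$ be the optimal squared distance.

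**Consequences:** Apply Theorem 4 to $(M\mathcal A,My)$. The matrix $X\in\mathcal D_k$ that it approximates satisfies
$$\|X-W\|^2\le v+\epsilon,\qquad\|\mathcal AX-y\|^2\le(v+\epsilon)/M^2.$$
For fixed $m$, the time is polynomial in $\log M$, so the constraint violation can be made exponentially small.

Prescribing the marginal on a $b$-dimensional subsystem takes $b^2-1$ measurements beyond the trace. In particular, the normalized Choi matrices of channels with input dimension $b$ and at most $k$ Kraus operators are the members of $\mathcal D_k$ with marginal $I/b$. For fixed $b$, the nearest such channel is computable in randomized polynomial time in the above sense, for all output dimensions and Kraus ranks.

## 7. Application: Portfolios with a target return

**Problem:** We want the nearest portfolio with at most $k$ assets, a fixed budget and a prescribed expected return $a^T\beta=y$.

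**Consequences:** In the instance of Proposition 1, a portfolio of squared norm $1/k$ meets the return constraint exactly when the subset-sum instance is solvable. Unless P = NP, neither GSSP nor GSHP has an exact polynomial-time extension to this one additional constraint.

## 8. Conclusions

Without side measurements, sparse and low-rank simplex projections are the same computation. Side measurements separate them. The vector problem is NP-hard with one measurement. The matrix problem keeps the greedy selection up to $m=\nu$, can select exactly the $k$-sets with $\nu\operatorname{inv}(S)<m$, and has complexity $N^{\Theta(m)}$ under randomized ETH. The threshold form of the simplex projector matters here, since a general polytope of spectra is NP-hard at $m=\nu+1$.

RES is a complexity result and is not meant as a practical method. We do not know whether it can be derandomized with the same exponent. Our hardness results use numbers written in binary and fine accuracy, so they do not exclude approximation schemes with time polynomial in the inverse of a relative error.
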